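# On Weak Learning with Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machines (SVMs) are consistent on empirically weakly converging (EWC) data when their regularization is tailored to the process, but no single method is consistent on all such data. We ask whether one method can at least beat chance, by a margin that depends only on the Bayes risk. For analytic classes of limiting input distributions that are closed under mixtures and conditioning, this is possible exactly when the class is dominated. The method averages SVMs, after subtracting from each its own worst-performing smoothing. For inputs with a density, we determine all continuous monotone guarantees. In particular, a Bayes advantage $u$ can always be turned into an asymptotic advantage $\psi(u)\ge0$ if, and only if, $\int_0^1u^{-1}\,\mathrm d\psi(u)\le\frac12$. The same test is sharp for stationary ergodic data. The positive results allow random limit measures and Hilbert-space valued outputs.

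## 1 Introduction

A process is *empirically weakly converging* (EWC) when its empirical measures have a weak limit, which may be random. Massiani, Trimpe and Solowjow (2024) introduced this notion and proved that it suffices for SVMs to be consistent, under conditions on the loss and the kernel. Their regularization sequence depends on the law of the process. Some such dependence is unavoidable, since no method is consistent even on all stationary ergodic processes (Nobel, 1999).

This leaves open what the EWC assumption offers a user who knows nothing else about the dependence. Keeping the regularization fixed is safe, but the result can be arbitrarily close to guessing on noiseless problems. Fitting the data more closely is risky. EWC data may display spurious fine structure at infinitely many sample sizes, and a classifier that follows it can be worse than guessing.

We therefore ask for a *weak learner*: one method that beats chance on every EWC process by a margin depending only on the Bayes risk of the limit. In binary classification, call $1-2\cdot\text{error}$ the advantage of a classifier. We want the asymptotic advantage to be at least $\psi(u)>0$ whenever the Bayes advantage is $u>0$.

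If the limiting inputs have a density, which may be unknown and arbitrarily irregular, then weak learners exist. A continuous nondecreasing $\psi$ with $\psi(0)=0$ is attainable if, and only if,

$$\int_0^1\frac{\mathrm d\psi(u)}{u}\le\frac12 .$$

Thus $u^2/4$ and $u/(4\log^2(e/u))$ are attainable, while no positive multiple of $u$ is. The test is a special case of a description of all continuous monotone guarantees, each of which is attained by a modified SVM. We also show that the existence of a dominating measure is the exact condition for weak learning.

Section 2 fixes the setting, and Section 3 defines guarantees. Section 4 introduces the method (Theorem 4.3), characterizes the attainable guarantees (Theorem 4.4), and shows that domination is necessary (Theorem 4.7). Short proofs are given in place and the others in Appendix A. Appendix B contains a lemma on singular measures.

### 1.1 Related work

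**Consistency without mixing.** Steinwart, Hush and Scovel (2009) prove consistency of SVMs under laws of large numbers, also with process-dependent regularization. Process-independent estimators exist when a Lipschitz constant or a bound on the variation of the regression function is known (Yakowitz et al., 1999; Morvai, Kulkarni and Nobel, 1999). We assume no regularity of that function. The closest negative results are those of Nobel (1999) and of Morvai et al. (1999), who splice sequences with increasingly fine structure. They exclude consistency, but do not determine which weaker guarantees survive. Our lower bounds build on the splicing idea. Online prediction admits universal methods (Hanneke, 2022), but there the predictor is scored on the next observation rather than under the limit measure.

**Weak learning.** In the PAC model, weak and strong learnability coincide (Schapire, 1990). In our setting they do not. Bleakley and Ramdas (2026) beat chance with one independent example per class. Their kernel rule has a margin proportional to a squared maximum mean discrepancy, which the Bayes risk does not bound from below.

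**Borrowed techniques.** Choosing the regularization to reach a prescribed training fit is the discrepancy principle of Morozov (1966). Mixing over thresholds leads to a similar integral condition in Dawid et al. (2011). Our use of Baire's theorem is a topological form of the locking sequences of Blum and Blum (1975).

## 2 Preliminaries and notations

### 2.1 Sets and measures

Throughout, $\mathcal X$ is a compact metric space and $\mathcal Y$ is a compact subset of the closed unit ball of a separable Hilbert space $\mathcal G$. The *binary case* is $\mathcal G=\mathbb R$ and $\mathcal Y=\{-1,1\}$.

The set $\mathcal P(\mathcal X)$ of Borel probability measures carries the topology of weak convergence, written $\leadsto$. We abbreviate $\int\varphi\,\mathrm dI$ as $I\varphi$. On a compact space, $I_n\leadsto J$ implies $I_n\varphi\to J\varphi$ in norm for every continuous Hilbert-space valued $\varphi$, because $\varphi$ is a uniform limit of its finite-dimensional projections.

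For $\mu\in\mathcal P(\mathcal X)$, let $\mathcal C_\mu=\{P\in\mathcal P(\mathcal X):P\ll\mu\}$. A class $\mathcal C\subset\mathcal P(\mathcal X)$ is *dominated* if it lies in some $\mathcal C_\mu$. It is *closed under conditioning* if $P\in\mathcal C$ and $P(B)>0$ imply $P(\cdot\mid B)\in\mathcal C$. It is *analytic* if it is a continuous image of a Polish space, as every Borel class is.

An $\mathcal X\times\mathcal Y$-valued process $Z$ has empirical measures $\eta_n=\eta_n^Z=n^{-1}\sum_{i\le n}\delta_{Z_i}$. It is *EWC almost surely* (a.s.) if $\eta_n\leadsto J$ a.s. for a random measure $J$. We write $P$ for the marginal of $J$ on $\mathcal X$. By Birkhoff's theorem, a stationary ergodic process is EWC a.s., and $J$ is the law of $Z_1$.

### 2.2 Predictors and their advantage

A *predictor* is a Borel map $f:\mathcal X\to\mathcal G$ with $\sup_x\|f(x)\|\le1$. A *learning method* maps data $Z_{1:n}$ to a predictor $f_n$, jointly measurably in the data and the input. Let $m_J(x)$ be the conditional mean of $y$ given $x$ under $J$. The *advantage* and the *Bayes advantage* are

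$$A_J(f)=\int\langle y,f(x)\rangle\,\mathrm dJ(x,y),\qquad A_J^\star=\sup_{f\text{ predictor}}A_J(f)=\int\|m_J\|\,\mathrm dP .$$

In the binary case, $f$ represents the classifier that answers $+1$ with probability $(1+f(x))/2$. Its error is $(1-A_J(f))/2$, which is half its hinge risk. The Bayes error is $(1-A_J^\star)/2$. For general outputs, $2A_J(f)$ is the rate at which the least-squares risk decreases when one moves from $0$ in the direction $f$.

### 2.3 Vector-valued SVMs

Fix a continuous scalar kernel $k$ whose reproducing kernel Hilbert space is dense in $C(\mathcal X)$. Let $\mathcal H$ be the $\mathcal G$-valued space with kernel $k\cdot\mathrm{Id}$. For $I\in\mathcal P(\mathcal X\times\mathcal Y)$, $\lambda>0$ and an integer $j\ge1$, put

$$f_{I,\lambda}=\arg\min_{f\in\mathcal H}\int\|y-f(x)\|^2\,\mathrm dI+\lambda\|f\|_{\mathcal H}^2,\qquad h_{I,j}(x)=\frac{f_{I,1/j}(x)}{\|f_{I,1/j}(x)\|+1/j}.$$

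The first function is the least-squares SVM, of which regularized conditional kernel mean embeddings are a special case. The second is a continuous predictor.

**Lemma 2.1.** *If $I_n\leadsto J$, then $f_{I_n,\lambda}\to f_{J,\lambda}$ and $h_{I_n,j}\to h_{J,j}$ uniformly on $\mathcal X$, for fixed $\lambda$ and $j$. Moreover, $A_J(h_{J,j})\to A_J^\star$ as $j\to\infty$.*

## 3 Process-independent guarantees

### 3.1 Definition

**Definition 3.1.** Let $\mathcal C\subset\mathcal P(\mathcal X)$ and $\psi:[0,1]\to\mathbb R$. A learning method *guarantees $\psi$ on $\mathcal C$* if

$$\liminf_{n\to\infty}A_J(f_n)\ge\psi(A_J^\star)\quad\text{a.s.}$$

for every process that is EWC a.s. with $P\in\mathcal C$ a.s. It is a *weak learner on $\mathcal C$* if it guarantees a function $\psi$ that is positive on $(0,1]$.

The condition is pathwise, so it is enough to check it on deterministic EWC sequences.

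### 3.2 Examples

The first example shows that the difficulty lies in making the margin depend on $A_J^\star$ alone.

**Example 3.2.** Fix $\lambda$ and output $f_{\eta_n,\lambda}$, multiplied by a constant small enough to make it a predictor. The advantage converges to a positive multiple of $\|f_{J,\lambda}\|_{L_2(P)}^2+\lambda\|f_{J,\lambda}\|_{\mathcal H}^2$, which is positive whenever $A_J^\star>0$. Now take uniform inputs on $[0,1]$ with labels $\operatorname{sign}\sin(2\pi Nx)$. These laws have Bayes advantage $1$, but they converge weakly to pure noise as $N\to\infty$. By Lemma 2.1, the limiting advantage tends to $0$.

The second example shows the danger of a close fit, and suggests a remedy.

**Example 3.3.** Under $J_0$, let the input be uniform on $[0,1]$ and the label independent of it, with mean $g>0$. Under $J_1$, keep the label frequencies, but spread the positive examples over a fine periodic comb of small total length $\delta$, and the negative ones over its complement. The two laws are weakly close, so data that look like $J_1$ may still converge to $J_0$.

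The Bayes classifier $h$ of $J_1$ has advantage $-(1-2\delta)g<0$ under $J_0$. The damage is caused by its local average $\bar h=-(1-2\delta)$. The predictor $(h-\bar h)/2$ has advantage $0$ under $J_0$ and more than $1/2$ under $J_1$.

## 4 Weak learning with kernel methods

### 4.1 Safeguarded SVMs

The scale at which to average in Example 3.3 is unknown. We select the scale at which the averaged predictor does *worst* on the training data.

Fix a dominating measure $\mu$. We may assume that it has full support, since mixing it with a fully supported measure only enlarges $\mathcal C_\mu$. For each integer $s\ge1$, choose a finite continuous partition of unity $(\varphi_{s,i})_i$ whose members are nonzero and have supports of diameter at most $1/s$. Set

$$T_0h=0,\qquad T_sh=\sum_i\varphi_{s,i}\,\frac{\mu(\varphi_{s,i}h)}{\mu\varphi_{s,i}} .$$

**Lemma 4.1.** *With suprema taken over all predictors, the following hold.*

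1. *Each $T_s$ is a contraction for the uniform norm, and $T_sh\to h$ uniformly if $h$ is continuous.*
2. *If $I_n\leadsto J$, then $\sup_h|A_{I_n}(T_sh)-A_J(T_sh)|\to0$ for each fixed $s$.*
3. *If $P\ll\mu$, then $\sup_h|A_J(T_sh)-A_J(h)|\to0$ as $s\to\infty$.*

**Definition 4.2.** Let $\Theta=\{(\theta,c):0\le c\le\theta\le1\}$. The *safeguarded SVM* with parameters $(\theta,c)\in\Theta$ has three steps.

1. Set $h_n=h_{\eta_n,j_n}$, where $j_n$ is the least $j\le n$ with $A_{\eta_n}(h_{\eta_n,j})\ge\theta$. If there is none, take $j_n=n$.
2. Let $s_n$ be the least minimizer of $A_{\eta_n}(T_sh_n)$ over $0\le s\le n$, and call the minimum $-b_n$. Since $T_0=0$, we have $b_n\ge0$.
3. Put $\beta_n=1$ if $b_n\le c$, and $\beta_n=c/b_n$ otherwise. Output
$$f_n^{\theta,c}=\frac{1+\beta_n}{2}\,h_n-\frac{1-\beta_n}{2}\,T_{s_n}h_n .$$

A *mixture of safeguarded SVMs* outputs $\int f_n^{\theta,c}\,\mathrm d\Gamma(\theta,c)$ for a fixed $\Gamma\in\mathcal P(\Theta)$.

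The parameter $\theta$ is a guess at the Bayes advantage, and $c$ is the loss accepted if the guess is too high.

**Theorem 4.3.** *The safeguarded SVM guarantees on $\mathcal C_\mu$ the function*

$$\psi_{\theta,c}(u)=-c+\tfrac12\big(\sqrt\theta+\sqrt c\big)^2\,\mathbf 1\{u>\theta\}.$$

*The mixture with weights $\Gamma$ guarantees $\int\psi_{\theta,c}\,\mathrm d\Gamma$.*

For $c=0$, the method is never asymptotically worse than chance, and it secures $\theta/2$ as soon as $A_J^\star>\theta$.

### 4.2 Attainable guarantees

Our main result says that these mixtures achieve every continuous monotone guarantee that any method achieves.

**Theorem 4.4.** *Consider the binary case. Let $\mu$ be nonatomic and $\psi:[0,1]\to\mathbb R$ be continuous and nondecreasing. The following are equivalent.*

*(i) Some learning method guarantees $\psi$ on $\mathcal C_\mu$.*

*(ii) Some learning method satisfies $\liminf_n\mathbb E[A_J(f_n)]\ge\psi(A_J^\star)$ for every stationary ergodic process whose input law has a bounded $\mu$-density.*

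*(iii) For all $g\in(0,1]$,*
$$\psi(g)+\int_g^1\frac{2g}{u+g}\,\mathrm d\psi(u)\le g.\tag{1}$$

*(iv) Some mixture of safeguarded SVMs guarantees $\psi$ on $\mathcal C_\mu$.*

*The implication (iii)$\Rightarrow$(iv) holds for every $\mu$ and every $\mathcal Y$. The implication (ii)$\Rightarrow$(iii) does not need continuity of $\psi$, with (1) read as a Riemann–Stieltjes integral.*

So EWC data are no harder than stationary ergodic data in this respect.

**Corollary 4.5.** *In the setting of Theorem 4.4, assume $\psi(0)=0$. Then $\psi$ can be guaranteed on $\mathcal C_\mu$ if, and only if, $\int_0^1u^{-1}\,\mathrm d\psi(u)\le\frac12$.*

*Proof.* After division by $2g$, condition (1) reads $\int_0^1\min\{\frac1{2g},\frac1{u+g}\}\,\mathrm d\psi(u)\le\frac12$. The integrand increases to $1/u$ as $g\downarrow0$. ∎

Here the mixture is explicit. Take $c=0$, give $\theta$ the weight $2\,\mathrm d\psi(\theta)/\theta$, and put any remaining mass at $\theta=0$. Uniform weights give $\psi(u)=u^2/4$. If $R^\star$ denotes the Bayes error, this one method has asymptotic error at most

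$$\tfrac12-\tfrac12\big(\tfrac12-R^\star\big)^2 .$$

Never being worse than chance has a price. Applying (1) to $\psi=\gamma\mathbf 1_{\{1\}}$ and letting $g\downarrow0$ gives $\gamma\le\frac12$. Such a method therefore cannot promise an error below $\frac14$ on all noiseless problems. The attainable functions $\frac{p-1}{2p}u^p$ approach this limit as $p\to\infty$.

Theorem 4.4 also covers methods that accept some harm.

**Corollary 4.6.** *In the setting of Theorem 4.4, the smallest asymptotic excess error that one method can guarantee on $\mathcal C_\mu$ is the root $v=0.2319\ldots$ of $2v=e^{v-1}$ in $(0,\frac12)$.*

*Proof.* For $\psi(u)=u-2v$, condition (1) reads $v\ge g\log\frac{1+g}{2g}$ for all $g$. The right-hand side is positive on $(0,1)$ and vanishes at both ends. At a critical point, $w=g/(1+g)$ satisfies $-\log(2w)=1-w$, and the value is $g(1-w)=w$. ∎

### 4.3 Necessity of domination

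**Theorem 4.7.** *Consider the binary case, and let $\mathcal C\subset\mathcal P(\mathcal X)$ be analytic, convex and closed under conditioning. A weak learner on $\mathcal C$ exists if, and only if, $\mathcal C$ is dominated. If $\mathcal C$ is not dominated, the only nonnegative function that can be guaranteed on it is $\psi=0$.*

For instance, there is no weak learner on the class of finitely supported measures on $[0,1]$. Every method that secures a fixed positive advantage on the noiseless problems of this class is strictly worse than chance on another of its problems.

## 5 Conclusion and outlook

EWC supports a quantitative guarantee that needs no knowledge of the dependence, of the speed of convergence, or of the regularity of the target. What it needs is a dominating measure for the limiting inputs. When that measure is nonatomic, condition (1) describes all continuous monotone guarantees, and safeguarded SVMs attain them.

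The lower bound in Theorem 4.4 varies the input density, and we do not know the exact analogue of (1) when that density is known. It would also be interesting to decide whether an unmodified SVM with data-driven regularization can be a weak learner.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** Let $C_If=\int k(\cdot,x)f(x)\,\mathrm dI$, a positive operator on $\mathcal H$. The SVM solves $(C_I+\lambda)f_{I,\lambda}=\int k(\cdot,x)y\,\mathrm dI$. With the continuous map $\varphi(x,y)=k(\cdot,x)(y-f_{J,\lambda}(x))$, this gives

$$(C_I+\lambda)(f_{I,\lambda}-f_{J,\lambda})=I\varphi-J\varphi .$$

Hence $\|f_{I_n,\lambda}-f_{J,\lambda}\|_{\mathcal H}\le\lambda^{-1}\|I_n\varphi-J\varphi\|_{\mathcal H}\to0$. Convergence in $\mathcal H$ implies uniform convergence, and $v\mapsto v/(\|v\|+1/j)$ is Lipschitz. This proves the first claim.

For every $f\in\mathcal H$, minimality gives $\|f_{J,\lambda}-m_J\|_{L_2(P)}^2\le\|f-m_J\|_{L_2(P)}^2+\lambda\|f\|_{\mathcal H}^2$. Since $\mathcal H$ is dense in $L_2(P;\mathcal G)$, we get $f_{J,1/j}\to m_J$ in that space. Pointwise,

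$$\langle m_J,h_{J,j}\rangle\ge\|f_{J,1/j}\|-1/j-\|m_J-f_{J,1/j}\| .$$

Integration proves the second claim. ∎

### A.2 Proofs for Section 4.1

**Proof of Lemma 4.1.** For $s\ge1$, the value $T_sh(x)$ is an average of values of $h$ within distance $1/s$ of $x$. This gives item 1. The supremum in item 2 is at most $\sum_i\|\int\varphi_{s,i}(x)y\,\mathrm d(I_n-J)\|$, which tends to $0$.

For item 3, let $D=m_J\,\mathrm dP/\mathrm d\mu\in L_1(\mu;\mathcal G)$. By symmetry of $T_s$,

$$A_J(T_sh)-A_J(h)=\int\langle T_sD-D,h\rangle\,\mathrm d\mu .$$

The operators $T_s$ are contractions on $L_1(\mu;\mathcal G)$ and converge to the identity on the dense subspace of continuous functions. Thus $\|T_sD-D\|_{L_1}\to0$. ∎

**Proof of Theorem 4.3.** Fix a deterministic sequence with $\eta_n\leadsto J$ and $P\ll\mu$, and write $f_n=f_n^{\theta,c}$. Pass to a subsequence that realizes $\liminf A_J(f_n)$. Refining it, assume that $A_J(h_n)$ converges to some $a$, and that $s_n$ is either constant or tends to infinity.

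For fixed $s$ and $n\ge s$, we have $A_{\eta_n}(T_sh_n)\ge-b_n$. Apply item 2 of Lemma 4.1, and then let $s\to\infty$ using item 3. This yields

$$\liminf_n\,(a+b_n)\ge0.\tag{2}$$

If $s_n$ is constant, item 2 gives

$$A_J(f_n)=\frac{1+\beta_n}{2}\,a+\frac{1-\beta_n}{2}\,b_n+o(1).\tag{3}$$

If $s_n\to\infty$, item 3 gives $A_J(f_n)=\beta_na+o(1)$. In both cases, (2) implies $A_J(f_n)\ge-\beta_nb_n-o(1)\ge-c-o(1)$. This proves the guarantee when $A_J^\star\le\theta$, and also when $\theta=0$.

Now suppose $A_J^\star>\theta>0$. By Lemma 2.1, some $j$ satisfies $A_{\eta_n}(h_{\eta_n,j})>\theta$ for all large $n$. So $j_n$ is bounded, and eventually $A_{\eta_n}(h_n)\ge\theta$. Refine the subsequence so that $j_n$ is constant. Then $h_n$ converges uniformly to a continuous $h$, and $a=A_J(h)\ge\theta$.

If $s_n\to\infty$, item 1 would give $T_{s_n}h_n\to h$ uniformly. Then $-b_n\to a>0$, contradicting $b_n\ge0$. Hence (3) applies. When $\beta_n=1$, its main term is at least $\theta$, and $\theta\ge\frac{\theta-c}2+\sqrt{\theta c}$. When $\beta_n=c/b_n$, its main term is at least

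$$\frac{\theta-c}{2}+\frac12\Big(\frac{\theta c}{b_n}+b_n\Big)\ge\frac{\theta-c}{2}+\sqrt{\theta c}=\psi_{\theta,c}(A_J^\star).$$

The statement on mixtures follows from linearity of $A_J$ and Fatou's lemma. ∎

### A.3 Proofs for Section 4.2

Both lower bounds use the following form of Baire's theorem.

**Lemma A.1.** *Let $E$ be completely metrizable and let $a_n:E\to\mathbb R$ be continuous. Assume $\liminf_na_n>\gamma$ on a dense $G_\delta$ subset of $E$. Then every nonempty open $O\subset E$ contains a nonempty open $O'$ such that, for some $N$, we have $a_n\ge\gamma$ on $O'$ for all $n\ge N$.*

*Proof.* The closed sets $\bigcap_{n\ge N}\{a_n\ge\gamma\}$ cover a comeager set, so one of them has an interior point in $O$. ∎

In Theorem 4.4, the implication (iv)$\Rightarrow$(i) is immediate, and (i)$\Rightarrow$(ii) follows from Fatou's lemma. We prove the other two.

**Proof of (iii)$\Rightarrow$(iv).** Define $\bar\psi_{\theta,c}$ like $\psi_{\theta,c}$, but with $\mathbf 1\{u\ge\theta\}$. Let $\pi$ be a probability measure on a finite set $F\subset[0,1]$, and put

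$$r(u)=\pi([u,1]),\qquad g=\max_{\theta\in F}\frac{\theta\,r(\theta)}{2-r(\theta)}\in[0,1].$$

For $u>0$, either $r(u)=0$, or $r(u)=r(\theta)$ for some $\theta\in F$ with $\theta\ge u$. Therefore $r(u)\le\min\{1,2g/(u+g)\}$, and (1) gives

$$\int\psi\,\mathrm d\pi=\psi(0)+\int_0^1r\,\mathrm d\psi\le g .$$

This includes $g=0$, because (1) implies $\psi(0)\le0$. Now take a maximizing $\theta$, write $r=r(\theta)$, and set $c=\theta r^2/(2-r)^2\le\theta$. Then

$$\int\bar\psi_{\theta,c}\,\mathrm d\pi=-c+\frac{2\theta r}{(2-r)^2}=\frac{\theta r}{2-r}=g\ge\int\psi\,\mathrm d\pi .\tag{4}$$

Consider the convex set of vectors in $\mathbb R^F$ that lie coordinatewise below a finite mixture of the functions $\bar\psi_{\theta,c}$. Its closure contains $\psi|_F$. Otherwise, a strictly separating functional would have nonnegative coefficients, and normalizing it would give a $\pi$ that violates (4).

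It follows that the sets

$$\Big\{\Gamma\in\mathcal P(\Theta):\int\bar\psi_{\theta,c}(u)\,\mathrm d\Gamma\ge\psi(u)-\varepsilon\Big\},\qquad u\in[0,1],\ \varepsilon>0,$$

have the finite intersection property. They are closed, since $\bar\psi_{\theta,c}(u)$ is bounded and upper semicontinuous in $(\theta,c)$. By compactness of $\mathcal P(\Theta)$, they have a common element $\Gamma$.

Finally, $\psi_{\theta,c}(u)\ge\bar\psi_{\theta,c}(u')$ for $u'<u$, and $\psi_{\theta,c}(0)=\bar\psi_{\theta,c}(0)$. By continuity of $\psi$, we get $\int\psi_{\theta,c}\,\mathrm d\Gamma\ge\psi$. Theorem 4.3 concludes. ∎

**Proof of (ii)$\Rightarrow$(iii).** Statement (ii) is invariant under Borel isomorphisms. We may thus assume that $\mu$ is Lebesgue measure on $[0,1]$ (Kechris, 1995, Theorem 17.41). For $g=1$, condition (1) only says $\psi(1)\le1$, which is clear. Fix $g\in(0,1)$, $\varepsilon>0$, and integers $L,R\ge2$. Put $q=(1-g)/2$ and $\delta=1/R$.

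*Step 1: problems that no predictor solves simultaneously.* A *chain of length $i\le L$* is a sequence $B=(B_0\supset\dots\supset B_i)$ of finite unions of intervals with rational endpoints, where $B_0=[0,1]$ and $|B_{j+1}|=\delta|B_j|$. Write $B|j$ for its initial segment of length $j$, and $U(S)$ for the uniform density on $S$.

Draw a mark $\tau$ that equals $L$ with probability $1-q$, and each of $0,\dots,L-1$ with probability $q/L$. The label is $+1$ if $\tau=L$ and $-1$ otherwise. Draw the input uniformly from $B_\tau\setminus B_{\tau+1}$ if $\tau<i$, and from $B_i$ if $\tau\ge i$. Let $Q_B$ be the law of input and mark, and $J_B$ that of input and label. Then $A_{J_B}(f)=\int fD_B\,\mathrm dx$, where

$$D_B=\Big(g+\frac{qi}{L}\Big)U(B_i)-\frac qL\sum_{j<i}U(B_j\setminus B_{j+1}).$$

The Bayes advantage is therefore $u_i=g+2qi/L$.

Put $r_i=g/(g+qi/L)=2g/(u_i+g)$ for $i\le L$, and $r_{L+1}=0$. The weights $\pi_i=r_i-r_{i+1}$ are nonnegative and sum to $1$. We claim that every chain $B$ of length $L$ and every predictor $f$ satisfy

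$$\sum_{i=0}^L\pi_iA_{J_{B|i}}(f)\le g+\delta .\tag{5}$$

Indeed, replacing each $U(B_j\setminus B_{j+1})$ by $U(B_j)$ changes $D_{B|i}$ by at most $2q\delta\le\delta$ in $L_1$. After this replacement, the coefficient of $U(B_j)$ in $\sum_i\pi_iD_{B|i}$ is

$$\pi_j\Big(g+\frac{qj}{L}\Big)-\frac qL\,r_{j+1}=g-r_{j+1}\Big(g+\frac{q(j+1)}{L}\Big).$$

This equals $0$ for $j<L$ and $g$ for $j=L$, which proves (5).

*Step 2: spaces of processes.* Let $\mathcal M(B)$ be the set of stationary laws of sequences of inputs and marks that have marginal $Q_B$ and absolutely continuous finite-dimensional marginals. The reference measures are products of Lebesgue and counting measures. This set is nonempty, and it is complete for the metric $\sum_n2^{-n}\|\Pi_{1:n}-\Pi'_{1:n}\|_{\mathrm{TV}}$.

The ergodic laws form a $G_\delta$ subset, since they do so in the coarser weak topology (Parthasarathy, 1961). They are also dense. To approximate $\Pi$, concatenate independent blocks with law $\Pi_{1:\ell}$ and shift by a uniform phase. The result is ergodic and lies in $\mathcal M(B)$. Its first $n$ terms fall in a single block with probability at least $1-n/\ell$, so it converges to $\Pi$ as $\ell\to\infty$.

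Let $B$ have length $i$. The maps $\Pi\mapsto\mathbb E_\Pi A_{J_B}(f_n)$ are continuous on $\mathcal M(B)$. By (ii) and Lemma A.1, every nonempty open $O\subset\mathcal M(B)$ contains a nonempty open $O'$ on which

$$\liminf_n\mathbb E_\Pi A_{J_B}(f_n)\ge\psi(u_i)-\varepsilon .\tag{6}$$

Inequality (6) holds for all laws in $O'$, ergodic or not.

*Step 3: refinement.* Let $B$ have length $i<L$, and let $\Pi\in\mathcal M(B)$. Divide $[0,1]$ into $N$ equal cells such that each $B_j$ is a union of cells, and divide each cell into $R$ equal subcells. Let $\omega$ select one subcell per cell, independently and uniformly. Extend $B$ to a chain $B^\omega$ by appending the union of the selected subcells inside $B_i$.

Given $\omega$, modify a process with law $\Pi$ independently at each time, as follows.

- An input with mark above $i$ is redrawn uniformly from the selected subcell of its cell.
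- An input with mark $i$ is redrawn uniformly from the rest of its cell.
- All other inputs are kept.

The resulting law $\Pi^\omega$ lies in $\mathcal M(B^\omega)$, and the mean $\mathbb E_\omega\Pi^\omega$ lies in $\mathcal M(B)$.

This mean converges to $\Pi$ as $N\to\infty$. To see it, fix $n$. Averaged over $\omega$, the modification acts on $n$-dimensional densities as an $L_1$ contraction. When the $n$ inputs lie in distinct cells, it redraws those with mark at least $i$ independently and uniformly within their cells. It therefore fixes every function that is constant on grid boxes, for each vector of marks, and vanishes on boxes where two inputs share a cell. The $L_1$ distance from the density of $\Pi_{1:n}$ to these functions tends to $0$, which gives the convergence.

*Step 4: iteration.* We prove the following by downward induction on $i$. Let $B$ have length $i$, and let $O\subset\mathcal M(B)$ be nonempty and open. Then there is a random pair $(B',\Pi')$, taking finitely many values, such that $B'$ is a chain of length $L$ extending $B$, $\Pi'\in\mathcal M(B')$, the mean of $\Pi'$ lies in $O$, and

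$$\liminf_n\mathbb E\,\mathbb E_{\Pi'}A_{J_{B'|j}}(f_n)\ge\psi(u_j)-\varepsilon\qquad(i\le j\le L).\tag{7}$$

Choose $O'\subset O$ as in (6), and $\Pi\in O'$. If $i=L$, take $(B,\Pi)$. Otherwise, Step 3 provides laws $\Pi^\omega$ whose mean lies in $O'$. The mean stays in $O'$ when each $\Pi^\omega$ is replaced by any element of a small enough ball around it in $\mathcal M(B^\omega)$. Apply the induction hypothesis to each of these balls, and mix over $\omega$. This gives (7) for $j>i$. The overall mean lies in $O'$, so (6) gives (7) for $j=i$.

*Step 5: conclusion.* Take $i=0$, average (7) with the weights $\pi_j$, and use (5). Summation by parts yields

$$\psi(g)+\sum_{j=1}^L\frac{2g}{u_j+g}\big(\psi(u_j)-\psi(u_{j-1})\big)=\sum_{j=0}^L\pi_j\psi(u_j)\le g+\delta+\varepsilon .$$

Let $\delta,\varepsilon\to0$ and then $L\to\infty$ to obtain (1). ∎

### A.4 Proofs for Section 4.3

**Proof of Theorem 4.7.** If $\mathcal C$ is dominated, Theorem 4.3 with $c=0$ and uniform $\theta$ guarantees $u^2/4$.

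Suppose now that $\mathcal C$ is not dominated and that a method guarantees some $\psi\ge0$ on it. Pure noise forces $\psi(0)=0$. Fix $u\in(0,1]$, $\rho\in(0,1)$ and an integer $L\ge1$. We show that $\psi(u)\le4\rho+2^{-L}$, which implies $\psi=0$. This also excludes weak learners, since every method has advantage $0$ when $A_J^\star=0$.

Below, $\|\cdot\|$ is the bounded Lipschitz norm on measures. Its test functions are bounded by $1$ and are $1$-Lipschitz in the input. It metrizes weak convergence.

*Step 1: a space of sequences.* Let $\mathcal X_0\subset\mathcal X$ be countable and dense. Let $\mathcal S$ be the set of deterministic EWC sequences $z$ in $\mathcal X_0\times\{-1,1\}$, with limits $J(z)$. Every probability measure is such a limit: take a typical i.i.d. sample path and move its $n$-th input by at most $1/n$. The metric

$$\Delta(z,z')=\sup_n\|\eta_n^z-\eta_n^{z'}\|+2^{-\min\{n\,:\,z_n\ne z'_n\}}$$

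is complete on $\mathcal S$, because a uniform limit of convergent sequences of measures converges. Moreover, $\|J(z)-J(z')\|\le\Delta(z,z')$.

For $z,\zeta\in\mathcal S$, the concatenation $z_{1:n}\zeta$ has limit $J(\zeta)$, and

$$\limsup_n\Delta(z,z_{1:n}\zeta)\le\|J(z)-J(\zeta)\|.\tag{8}$$

Indeed, at time $n+\ell$ its empirical measure differs from $J(z)$ by at most

$$\|\eta_n^z-J(z)\|+\frac{\ell}{n+\ell}\|\eta_\ell^\zeta-J(\zeta)\|+\|J(\zeta)-J(z)\| .$$

The first two terms vanish uniformly in $\ell$ as $n\to\infty$, and so does $\|\eta^z_{n+\ell}-J(z)\|$.

*Step 2: a tree of problems.* By Lemma B.1, $\mathcal C$ contains a Cantor set of mutually singular measures. The method produces only countably many predictors $f$ from data with inputs in $\mathcal X_0$, and each map $Q\mapsto Qf$ is Borel. All these maps are therefore continuous on a common dense $G_\delta$ subset $K$ of the Cantor set (Kechris, 1995, Theorem 8.38). The space $K$ is Polish and has no isolated points.

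Let $w_0,\dots,w_L$ be a Markov chain of signs, with $w_0$ uniform and $\mathbb E[w_{i+1}\mid w_i]=\rho w_i$. With $t_i=u\rho^{L-i}$, the variables $M_i=t_iw_i$ form a martingale. Regard the words $w=(w_0,\dots,w_i)$ as the nodes of level $i$ of a tree, with probabilities $p(w)$.

For a family $\mathbf Q=(Q_w)$ of distinct elements of $K$ indexed by level $i$, put

$$J_i(\mathbf Q)=\sum_wp(w)\,Q_w\otimes\nu_{t_iw_i},$$

where $\nu_t$ is the law on $\{-1,1\}$ with mean $t$. Its input marginal lies in $\mathcal C$ by convexity. Its Bayes advantage is $t_i$ by mutual singularity.

Let $\mathcal S_i$ be the space of pairs $(z,\mathbf Q)$ with $J(z)=J_i(\mathbf Q)$. It is closed in the product of $\mathcal S$ with an open subset of a power of $K$, so it is completely metrizable. The maps $(z,\mathbf Q)\mapsto A_{J_i(\mathbf Q)}(f_n)$ are continuous on it.

*Step 3: one data set for all levels.* We construct $(z^i,\mathbf Q^i)\in\mathcal S_i$, $\varepsilon_i>0$ and $N_i$, for $0\le i\le L$, with two properties.

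(a) If $(z,\mathbf Q)\in\mathcal S_i$ satisfies $\Delta(z,z^i)<3\varepsilon_i$ and $\max_w\|Q_w-Q_w^i\|<\varepsilon_i$, then $A_{J_i(\mathbf Q)}(f_n)\ge\psi(t_i)-\rho t_i$ for all $n\ge N_i$.

(b) For $i\ge1$, the numbers $\varepsilon_i$ and $\Delta(z^i,z^{i-1})$ are less than $\varepsilon_{i-1}/2$, and so is the distance from each $Q_w^i$ to the measure at its parent.

By Lemma A.1, it suffices to check that the open subset of $\mathcal S_i$ specified by (b) is nonempty. Choose distinct measures in $K$ within $\varepsilon_{i-1}/4$ of those at their parents. The martingale property gives $\|J_i(\mathbf Q)-J_{i-1}(\mathbf Q^{i-1})\|\le\varepsilon_{i-1}/4$, and (8) supplies a suitable sequence.

By (b), $\Delta(z^L,z^i)<\varepsilon_i$, and the measure at each leaf is at distance less than $\varepsilon_i$ from that at its ancestor of level $i$. For each node $w$ of level $i$, select any leaf $v(w)$ below it, and set $Q_w=Q^L_{v(w)}$. Then $\|J_i(\mathbf Q)-J(z^L)\|<2\varepsilon_i$. Take $\zeta\in\mathcal S$ with limit $J_i(\mathbf Q)$. By (8), the pair $(z^L_{1:n}\zeta,\mathbf Q)$ satisfies the hypothesis of (a) for all large $n$.

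There are finitely many levels and selections, so one $n$ works for all of them. Let $f$ be the predictor trained on $z^L_{1:n}$, and put $F(v)=Q_v^Lf\in[-1,1]$. Selecting the worst leaf below each node gives

$$\alpha_i:=\mathbb E\Big[\min_{v\text{ below }(w_0,\dots,w_i)}M_iF(v)\Big]\ge\psi(t_i)-\rho t_i\qquad(0\le i\le L).\tag{9}$$

*Step 4: conclusion.* Let $[C_i-R_i,C_i+R_i]$ be the smallest interval containing the values of $F$ below $(w_0,\dots,w_i)$. Put $C_{-1}=0$, $R_{-1}=1$ and $r_i=\mathbb ER_i$. The intervals are nested, so $|C_i-C_{i-1}|\le R_{i-1}-R_i$. By the martingale property, and since $t_j\le\rho t_i$ for $j<i$,

$$\begin{aligned}\alpha_i&=\mathbb E[M_iC_i]-t_ir_i=\sum_{j\le i}\mathbb E[M_j(C_j-C_{j-1})]-t_ir_i\\&\le\sum_{j\le i}t_j(r_{j-1}-r_j)-t_ir_i\le t_i(\rho+r_{i-1}-2r_i).\end{aligned}$$

Together with (9) and $\psi\ge0$, this gives $r_i\le\rho+r_{i-1}/2$. Hence $r_{L-1}\le2\rho+2^{-L}$. At level $L$, we obtain

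$$\psi(u)\le\rho u+\alpha_L\le2\rho+r_{L-1}\le4\rho+2^{-L}.\qquad∎$$

## B Cantor sets of singular measures

The following lemma is in the spirit of classical results on orthogonal measures, such as those of Burgess and Mauldin (1981). We include a proof of the form we need.

**Lemma B.1.** *Let $\mathcal C\subset\mathcal P(\mathcal X)$ be analytic, closed under conditioning and not dominated. Then $\mathcal C$ contains a homeomorphic copy of the Cantor set whose elements are mutually singular.*

*Proof.* Write $P^{\perp\nu}$ for the part of $P$ that is singular to a finite measure $\nu$, and $\sigma(P,\nu)$ for its mass. For continuous $h\ge0$,

$$P^{\perp\nu}h=\inf_{N\in\mathbb N}\ \sup\{P\varphi-N\nu\varphi:\varphi\text{ continuous},\ 0\le\varphi\le h\}.$$

Each supremum is lower semicontinuous in $(P,\nu)$. Thus $P^{\perp\nu}$ is a Borel function of $(P,\nu)$, and every set $\{P:\sigma(P,\nu)\ge\varepsilon\}$ is a $G_\delta$.

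Write $\mathcal C=\{P_t:t\in T\}$, with $T$ Polish and $t\mapsto P_t$ continuous. Call a subset of $T$ *$\varepsilon$-small* if some $\nu$ satisfies $\sigma(P_t,\nu)\le\varepsilon$ throughout it. Mixing the witnesses shows that countable unions of $\varepsilon$-small sets are $\varepsilon$-small. It also shows that $T$ is not $\varepsilon$-small for some $\varepsilon>0$, since $\mathcal C$ would otherwise be dominated.

Remove from $T$ the union of its $\varepsilon$-small open sets, which is $\varepsilon$-small by second countability. What remains is a nonempty closed set $T'$, none of whose nonempty relatively open subsets is $\varepsilon$-small. For every $\nu$, the set $\{t\in T':\sigma(P_t,\nu)\ge\varepsilon\}$ is therefore a dense $G_\delta$ in $T'$.

Fix a countable base of $T'$. For each basic set $V$ and rational $a$, choose, if there is one, a measure $\nu_{V,a}$ with $\sigma(P_t,\nu_{V,a})<a$ on a comeager subset of $V$. Let $\nu$ be a finite measure dominating all the chosen measures. We claim that, for every $\nu'$,

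$$\sigma(P_t,\nu+\nu')=\sigma(P_t,\nu)\quad\text{for comeagerly many }t\in T'.\tag{10}$$

Otherwise, for some rational $a$, the Borel set where $\sigma(P_t,\nu+\nu')<a<\sigma(P_t,\nu)$ would be comeager in some basic set $V$. Then $\nu_{V,a}$ was chosen, so $\sigma(P_t,\nu)<a$ on a comeager subset of $V$. This is a contradiction.

Let $Q_t$ be $P_t^{\perp\nu}$ normalized to mass one. It belongs to $\mathcal C$ by closure under conditioning. The map $t\mapsto Q_t$ is Borel on a dense $G_\delta$ of $T'$, hence continuous on a smaller dense $G_\delta$ set $T''$. Equality (10) says that $Q_t\perp\nu'$. Taking $\nu'=Q_{t'}$ shows that each $Q_{t'}$ is singular to $Q_t$ for comeagerly many $t$. In particular, $T''$ has no isolated points.

A Borel relation with comeager sections is comeager, by the Kuratowski–Ulam theorem. By Mycielski's theorem, a comeager relation on a nonempty Polish space without isolated points holds between all distinct points of some Cantor set (Kechris, 1995, Theorems 8.41 and 19.1). Apply both to the relation $Q_t\perp Q_{t'}$ on $T''$. On the resulting Cantor set, $t\mapsto Q_t$ is continuous and injective, so its image is the required set. ∎
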